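\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Fsh}{F_{\sigma,h}}
\newcommand{\algo}{\textsc{Aggregative Tracking Feedback}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Convergence Proof for Nonconvex\\
Distributed Aggregative Feedback Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed aggregative feedback optimization, dynamical agents exchange
data with their neighbors in order to settle at a steady state that minimizes a
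cost coupled through a network-wide average. Carnevale, Mimmo, and Notarstefano
introduced the control law \algo{} for this task. They showed that, without
convexity, it drives the network to the stationary set, and that local minima
which are isolated stationary points are asymptotically stable. We give a
shorter and more elementary proof of their theorem. All tracking errors are
bounded by multiples of one scalar signal, the low-pass filtered speed of the
input. Squaring a single inequality then yields a descent estimate, from which
every claim follows. No converse Lyapunov theorem, Lyapunov equation, or
invariance principle is needed. The argument also shows that the consensus
dynamics may be slower than the plants.
\end{abstract}

\section{Introduction}

A team of robots that optimizes a common cost has to move, communicate, and
update its set points at the same time. Each of these processes perturbs the
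others, and a convergence proof must control all the resulting errors. This
paper shows that a single scalar signal is enough to do so for the control law
of~\cite{CMN}. The relevant literature concerns (i) the analysis of feedback
optimization and (ii) its aggregative version.

For nonconvex costs, feedback optimization is usually analyzed by adding the
steady-state cost to a Lyapunov function of the plant and applying the
invariance principle. This is done in~\cite{Menta} for linear plants, and
in~\cite{Hauswirth} for nonlinear ones by means of a converse Lyapunov theorem.
Other approaches use contraction theory~\cite{Cothren}, max-type Lyapunov
functions~\cite{Bianchi}, or, in discrete time, contractive and averaged
operators~\cite{Operator}. Their hypotheses exclude general nonconvex costs. The
sampled-data analysis of~\cite{Belgioioso} treats input increments as
disturbances of the plant and closes the loop by a small-gain theorem.

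Distributed aggregative optimization originates in~\cite{Li}. Carnevale, Mimmo,
and Notarstefano~\cite{CMN} allowed for nonlinear agent dynamics and nonconvex
costs with their law \algo. An event-triggered extension, for steady-state costs
with Lipschitz gradient, appears in~\cite{Pichierri}. The work closest to ours
is the original proof of~\cite[Th.~3.1]{CMN}, and we know of no simpler one in
the literature. It changes the basis of the consensus variables and constructs
three Lyapunov-like functions, using a parameter-dependent converse theorem and
two Lyapunov equations. Three matrix definiteness tests absorb the cross terms,
and LaSalle's principle gives the conclusion.

Our contribution is a direct proof of that theorem. We pass the input speed
$\norm{\dot u}$ through a first-order filter and call the output $\rho$. The
plant error and the two consensus errors are each at most a constant times
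$\rho$, whatever the optimization gain. These bounds are obtained one after the
other, so there are no cross terms to balance. The optimization gain is
restricted only at the end, by one scalar inequality. Apart from calculus, the
proof uses Gronwall's inequality and Barbalat's lemma. It also gives a slightly
stronger statement, in which the bound on the consensus time constant can be
prescribed freely.

The ingredients have precedents. Dominating stable dynamics by a scalar filter
is the dynamic normalization technique of robust adaptive
control~\cite{IoannouSun,JiangPraly}. Freezing a parameter on a finite window is
classical for slowly varying systems, see, e.g.,~\cite{Peuteman}, and iterating
a contraction over windows underlies the trajectory-based method
of~\cite{Mazenc}. Our consensus estimate is the usual one for balanced
graphs~\cite{Olfati,Kia}. The error variables and the splitting of the gradient
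error are, up to a change of basis, those of~\cite{CMN}. What we add is the use
of one filter of $\norm{\dot u}$ for the whole cascade, and the resulting
derivation of the descent estimate. No result of~\cite{CMN} is used.

Section~\ref{sec:problem} recalls the setting, and Section~\ref{sec:algo} states
the control law and the theorem. Section~\ref{sec:analysis} contains the proof,
with two short lemmas proved in the appendices.

\paragraph*{Notation}
Norms are Euclidean or induced by the Euclidean norm, and $\norm{v}_X$ is the
distance from $v$ to a set $X$. We write $\col$ for vertical stacking, $\otimes$
for the Kronecker product, and $1_N$ for the all-ones vector. For a
vector-valued map, $\nabla$ is the transposed Jacobian. The symbols $\nabla_1$
and $\nabla_2$ denote partial gradients.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

The setting is that of~\cite{CMN}. Agent $i\in\{1,\dots,N\}$ has state
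$x_i\in\R^{n_i}$, input $u_i\in\R^{m_i}$, and dynamics $\dot x_i=p_i(x_i,u_i)$.

\begin{assumption}\label{ass:plant}
There are maps $h_i:\R^{m_i}\to\R^{n_i}$ and constants
$\delta_1,\delta_2,L_h,L_p>0$ with the following properties. For each constant
input $\bar u_i$, we have $p_i(h_i(\bar u_i),\bar u_i)=0$, and every solution of
$\dot x_i=p_i(x_i,\bar u_i)$ obeys
\[
\norm{x_i(t)-h_i(\bar u_i)}\le
\delta_1e^{-\delta_2t}\norm{x_i(0)-h_i(\bar u_i)},\qquad t\ge0 .
\]
The map $h_i$ is $L_h$-Lipschitz, and $p_i$ is $L_p$-Lipschitz in each argument.
\end{assumption}

Given $f_i:\R^{n_i}\times\R^d\to\R$ and $\phi_i:\R^{n_i}\to\R^d$, the network
seeks to solve
\begin{equation}\label{eq:problem}
\min_{x,u}\ \sum_{i=1}^Nf_i(x_i,\sigma(x))\quad\text{subject to }x=h(u),
\qquad \sigma(x):=\frac1N\sum_{i=1}^N\phi_i(x_i).
\end{equation}
Here and below, $x,u,p,h,\phi$ are the stacks of the corresponding local
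objects. Let $G(x)$ be the gradient of $x\mapsto\sum_if_i(x_i,\sigma(x))$, and
let $\Fsh(u)$ be the value of this function at $x=h(u)$.

\begin{assumption}\label{ass:cost}
The functions $\Fsh$ and $\phi_i$ are differentiable, and $\Fsh$ is radially
unbounded. The maps $G$, $\nabla_1f_i$, $\nabla_2f_i$, and $\phi_i$ are globally
Lipschitz with positive constants $L_0$, $L_1$, $L_2$, and $L_3$, respectively.
\end{assumption}

Summing squares shows that the stacked maps satisfy the same bounds as the local
ones. Agent $i$ receives data from agent $j$ exactly when the weight
$a_{ij}\ge0$ is positive, and $\mathcal L$ denotes the Laplacian of this
directed graph, so that $(\mathcal Lv)_i=\sum_ja_{ij}(v_i-v_j)$.

\begin{assumption}\label{ass:graph}
The graph is strongly connected, and $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$.
\end{assumption}

Put $L:=\mathcal L\otimes I_d$, and let $J:=\frac1N1_N1_N^\top\otimes I_d$ be the
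averaging projection. Balance of the weights gives $JL=LJ=0$ and
$v^\top Lv=\frac12\sum_{i,j}a_{ij}\norm{v_i-v_j}^2$. By connectivity, there is
thus $\mu>0$ with $v^\top Lv\ge\mu\norm{v}^2$ on the $L$-invariant subspace
$\ker J$. Differentiating $\norm{e^{-Lt}v}^2$, we find
\begin{equation}\label{eq:decay}
\norm{e^{-Lt}v}\le e^{-\mu t}\norm{v},\qquad v\in\ker J,\ t\ge0 .
\end{equation}

We use two textbook facts~\cite[Lemmas~A.1 and~8.2]{Khalil}. \emph{Gronwall's
inequality:} if $a$ is continuous, $\beta\ge0$, and
$a(\theta)\le c+\beta\int_\tau^\theta a$ for $\theta\in[\tau,t]$, then
$a(t)\le ce^{\beta(t-\tau)}$. \emph{Barbalat's lemma:} a uniformly continuous
integrable function on $[0,\infty)$ tends to zero.

\section{Aggregative Tracking Feedback}
\label{sec:algo}

For $s=\col(s_1,\dots,s_N)\in\R^{Nd}$ and $k=1,2$, let $G_k(x,s)$ be the stack
of the vectors $\nabla_kf_i(x_i,s_i)$. The controller of~\cite{CMN} has
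auxiliary states $w,z\in\R^{Nd}$, initialized at zero, and parameters
$\alpha_1,\alpha_2>0$. In terms of the exchanged signals
\[
s:=w+\phi(x),\qquad y:=z+G_2(x,s),
\]
the closed loop is
\begin{subequations}\label{eq:loop}
\begin{align}
\dot x&=p(x,u),\\
\dot u&=-\alpha_1\nabla h(u)\big(G_1(x,s)+\nabla\phi(x)\,y\big),\label{eq:u}\\
\alpha_2\dot w&=-Ls,\\
\alpha_2\dot z&=-Ly .
\end{align}
\end{subequations}
Since $JL=0$, the subspace $\cS:=\{(x,u,w,z)\mid Jw=Jz=0\}$ is invariant. The
states $w$ and $z$ are meant to track
\[
\pi^w(x):=(J-I)\phi(x),\qquad \pi^z(x):=(J-I)G_2(x,J\phi(x)).
\]
Both maps are Lipschitz with constant $L_\pi:=\max\{L_3,L_2(1+L_3)\}$. As
$J\phi(x)=1_N\otimes\sigma(x)$, the chain rule gives
\begin{equation}\label{eq:chain}
G(x)=G_1(x,J\phi(x))+\nabla\phi(x)\,JG_2(x,J\phi(x)),\qquad
\nabla\Fsh(u)=\nabla h(u)\,G(h(u)).
\end{equation}
The first-order conditions of~\eqref{eq:problem} are $x=h(u)$, $G(x)+\nu=0$, and
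$\nabla h(u)\nu=0$ for a multiplier $\nu$. Hence its stationary set is
$X=\{(h(u),u)\mid\nabla\Fsh(u)=0\}$. We set $\cX:=X\times\{0\}\times\{0\}$.

\paragraph*{Standing regularity}
Throughout, $h$ is differentiable, $\nabla\Fsh$ is continuous,
and~\eqref{eq:loop} has a local solution from each initial state. These
conditions are implicit in~\cite{CMN}, as Remark~\ref{rem:regularity} explains.
A \emph{trajectory} is any maximal, locally absolutely continuous solution.
Uniqueness is not required.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:plant}--\ref{ass:graph}, for every $\bar\alpha_2>0$
there is $\bar\alpha_1>0$ such that the following hold whenever
$\alpha_1\in(0,\bar\alpha_1)$ and $\alpha_2\in(0,\bar\alpha_2)$.
\begin{itemize}
\item[(a)] Every trajectory of~\eqref{eq:loop} starting in $\cS$, in particular
every one with $w(0)=z(0)=0$, exists for all $t\ge0$, is bounded, and satisfies
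\begin{equation}\label{eq:limit}
\lim_{t\to\infty}
\norm{\col\big(x(t),\,u(t),\,w(t)-\pi^w(x(t)),\,z(t)-\pi^z(x(t))\big)}_{\cX}=0 .
\end{equation}
\item[(b)] If $\bar u$ is a local minimum and an isolated stationary point of
$\Fsh$, then
\[
\col\big(h(\bar u),\,\bar u,\,\pi^w(h(\bar u)),\,\pi^z(h(\bar u))\big)
\]
is a locally asymptotically stable equilibrium of~\eqref{eq:loop} restricted to
$\cS$.
\end{itemize}
\end{theorem}

We prove the theorem in Section~\ref{sec:proof}. It
contains~\cite[Th.~3.1]{CMN}, which asserts these conclusions for \emph{some}
pair $\bar\alpha_1,\bar\alpha_2$. The threshold for $\alpha_2$ computed in the
proof there depends on $\alpha_1$ and vanishes with it. Here the whole rectangle
of parameters is covered and $\bar\alpha_2$ is arbitrary, so no timescale
separation between consensus and plants is required.

\begin{remark}\label{rem:regularity}
The standing regularity holds as soon as the right-hand side of~\eqref{eq:loop}
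is defined and continuous, for instance when $h$ and $\phi$ are $C^1$. Indeed,
Peano's theorem then provides solutions, and by~\eqref{eq:chain} the right-hand
side of~\eqref{eq:u} equals $-\alpha_1\nabla\Fsh(u)$ at $x=h(u)$, $w=\pi^w(x)$,
$z=\pi^z(x)$. The proof in~\cite{CMN} presupposes at least this much, since it
applies~\cite[Th.~4.4]{Khalil}, a result on locally Lipschitz vector fields.
Appendix~\ref{app:example} shows that~\eqref{eq:limit} can fail if $\nabla\Fsh$
is allowed to be discontinuous.
\end{remark}

The idea of the proof is that tracking errors fade exponentially and are
replenished only by the motion of $u$. They should therefore be controlled by
the length of the path that $u$ has traveled, with the past discounted.

\section{Closed-Loop System Analysis}
\label{sec:analysis}

The argument has three steps.
\begin{itemize}
\item[(i)] We write the closed loop in terms of the tracking errors
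(Section~\ref{sec:reformulation}).
\item[(ii)] We bound these errors by a discounted path length $\rho$
(Section~\ref{sec:preparatory}).
\item[(iii)] We show that a weighted sum of $\Fsh(u)$ and $\rho^2$ decreases
(Section~\ref{sec:proof}).
\end{itemize}
Fix $\bar\alpha_2>0$, parameters $\alpha_1>0$ and $\alpha_2\in(0,\bar\alpha_2)$,
and a trajectory in $\cS$ with domain $[0,t_f)$. Relations involving time
derivatives hold almost everywhere. The constants $T,\lambda,K,C_w,C_z,C$ below
depend only on the problem data and on $\bar\alpha_2$. They do not depend on
$\alpha_1$, $\alpha_2$, or the trajectory.

\subsection{System Reformulation}
\label{sec:reformulation}

Define the errors
\[
\tilde x:=x-h(u),\qquad \tilde w:=w-\pi^w(x),\qquad \tilde z:=z-\pi^z(x),\qquad
\xi:=\col(\tilde x,\tilde w,\tilde z).
\]
The state $(x,u,w,z)$ and the pair $(u,\xi)$ are Lipschitz functions of each
other, and $\tilde w,\tilde z\in\ker J$. By the definitions of $\pi^w$ and
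$\pi^z$,
\begin{equation}\label{eq:sy}
s=J\phi(x)+\tilde w,\qquad y=JG_2(x,J\phi(x))+\tilde z+q,
\end{equation}
where $q:=G_2(x,s)-G_2(x,J\phi(x))$ satisfies $\norm{q}\le L_2\norm{\tilde w}$.
Since $LJ=0$, it follows that
\begin{equation}\label{eq:errors}
\alpha_2\dot{\tilde w}=-L\tilde w-\alpha_2\tfrac{d}{dt}\pi^w(x),\qquad
\alpha_2\dot{\tilde z}=-L\tilde z-Lq-\alpha_2\tfrac{d}{dt}\pi^z(x).
\end{equation}
Next, \eqref{eq:chain} and~\eqref{eq:sy} turn~\eqref{eq:u} into
\[
\dot u=-\alpha_1\nabla h(u)
\big(G(x)+G_1(x,s)-G_1(x,J\phi(x))+\nabla\phi(x)(\tilde z+q)\big).
\]
Compare this with $\nabla\Fsh(u)=\nabla h(u)G(h(u))$. The Lipschitz bounds,
which include $\norm{\nabla h}\le L_h$ and $\norm{\nabla\phi}\le L_3$, give
\begin{equation}\label{eq:graderror}
\norm{\dot u+\alpha_1\nabla\Fsh(u)}\le\alpha_1L_h
\big(L_0\norm{\tilde x}+(L_1+L_2L_3)\norm{\tilde w}+L_3\norm{\tilde z}\big).
\end{equation}
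The same identities show that a state with $\xi=0$ and $\nabla\Fsh(u)=0$ is an
equilibrium of~\eqref{eq:loop}.

\subsection{Preparatory Results}
\label{sec:preparatory}

Choose $T>0$, and then $\lambda>0$, such that
\begin{equation}\label{eq:constants}
\delta_1e^{-\delta_2T}\le\tfrac12,\qquad e^{\lambda T}\le2,\qquad
\bar\alpha_2\lambda\le\tfrac{\mu}{2}.
\end{equation}
Let $\rho\ge0$ be the solution of
\begin{equation}\label{eq:rho}
\dot\rho+\lambda\rho=\norm{\dot u},\qquad \rho(0)=\norm{\xi(0)} .
\end{equation}
This signal serves only in the analysis. Integrating
$\frac{d}{dt}(e^{\lambda t}\rho)=e^{\lambda t}\norm{\dot u}$ over $[\tau,t]$
shows that
\begin{equation}\label{eq:memory}
\rho(\tau)+\int_\tau^t\norm{\dot u}\le e^{\lambda(t-\tau)}\rho(t),
\qquad 0\le\tau\le t<t_f .
\end{equation}

\begin{lemma}\label{lem:plant}
With $K:=\max\{\delta_1,\,e^{L_pT}+L_h\}$, we have $\norm{\tilde x}\le2K\rho$ on
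$[0,t_f)$.
\end{lemma}

Appendix~\ref{app:plant} proves this by freezing the input. Over a window of
length $T$, the old error is halved and the new error is at most $K$ times the
distance traveled by $u$.

\begin{lemma}\label{lem:consensus}
There are constants $C_w,C_z>0$ such that $\norm{\tilde w}\le C_w\rho$ and
$\norm{\tilde z}\le C_z\rho$ on $[0,t_f)$.
\end{lemma}

Appendix~\ref{app:consensus} derives this from the variation of constants
formula. Each equation in~\eqref{eq:errors} forgets its past faster than $\rho$
does, so a bound by $\rho$ passes from the forcing term to the solution.

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

Inserting the two lemmas in~\eqref{eq:graderror} gives
\begin{equation}\label{eq:key}
\norm{\dot u+\alpha_1\nabla\Fsh(u)}\le\alpha_1C\rho,\qquad
C:=L_h\big(2KL_0+(L_1+L_2L_3)C_w+L_3C_z\big).
\end{equation}
Square this inequality:
\[
\norm{\dot u}^2+2\alpha_1\tfrac{d}{dt}\Fsh(u)+\alpha_1^2\norm{\nabla\Fsh(u)}^2
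\le\alpha_1^2C^2\rho^2 .
\]
By~\eqref{eq:rho},
$\norm{\dot u}^2=(\dot\rho+\lambda\rho)^2\ge
\lambda\frac{d}{dt}\rho^2+\lambda^2\rho^2$. Hence
$V:=2\alpha_1\Fsh(u)+\lambda\rho^2$ satisfies
\begin{equation}\label{eq:descent}
\dot V\le-\alpha_1^2\norm{\nabla\Fsh(u)}^2-(\lambda^2-\alpha_1^2C^2)\rho^2 .
\end{equation}
Set $\bar\alpha_1:=\lambda/C$ and let $\alpha_1<\bar\alpha_1$. Then $V$, being
locally absolutely continuous, is nonincreasing.

\emph{Claim (a).} The function $\Fsh$ is continuous and radially unbounded,
hence bounded below. Thus $V(t)\le V(0)$ bounds both $u$ and $\rho$. The lemmas
then bound $\xi$, and with it the whole state. The right-hand side
of~\eqref{eq:loop} is bounded on bounded sets, so the state and $\rho$ are
Lipschitz in time. If $t_f$ were finite, the state would have a limit at $t_f$
and the trajectory could be continued. Therefore $t_f=\infty$.

Since $V$ is bounded below, \eqref{eq:descent} shows that
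$\norm{\nabla\Fsh(u)}^2+\rho^2$ is integrable on $[0,\infty)$. It is uniformly
continuous because $u$ and $\rho$ are bounded and Lipschitz and $\nabla\Fsh$ is
continuous. Barbalat's lemma gives $\nabla\Fsh(u)\to0$ and $\rho\to0$, whence
$\xi\to0$. Every limit point of the bounded curve $(x,u,\tilde w,\tilde z)$ thus
lies in $\cX$, which proves~\eqref{eq:limit}.

\emph{Claim (b).} Subtract a constant from the cost so that $\Fsh(\bar u)=0$.
Take an open ball $B$ centered at $\bar u$ in which $\Fsh\ge0$ and $\bar u$ is
the only stationary point. Then $\Fsh>0$ on $B\setminus\{\bar u\}$, since any
other zero would be a local minimum, hence stationary. For $\varepsilon>0$
smaller than the radius of $B$, put
\[
\eta:=\min\Big\{\lambda\varepsilon^2,\
2\alpha_1\min_{\norm{v-\bar u}=\varepsilon}\Fsh(v)\Big\}>0 .
\]
The value $V(0)=2\alpha_1\Fsh(u(0))+\lambda\norm{\xi(0)}^2$ depends continuously
on the initial state and vanishes at the equilibrium $(u,\xi)=(\bar u,0)$. All
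initial states in $\cS$ close enough to it therefore satisfy $V(0)<\eta$ and
$\norm{u(0)-\bar u}<\varepsilon$. As $V$ stays below $\eta$, the input never
reaches the sphere $\norm{u-\bar u}=\varepsilon$. Consequently $\Fsh(u)\ge0$ and
$\lambda\rho^2\le V<\lambda\varepsilon^2$, so that
\[
\norm{u(t)-\bar u}<\varepsilon,\qquad
\norm{\xi(t)}\le(2K+C_w+C_z)\,\varepsilon,\qquad t\ge0 .
\]
This is stability. By the proof of (a), $\xi\to0$ and every limit point of $u$
is stationary. These limit points lie in $B$, so $u\to\bar u$, which is
attractivity. \hfill$\blacksquare$

\section{Conclusion}

The convergence and stability properties of \algo{} follow from the single
estimate~\eqref{eq:key}. It says that the input obeys a gradient flow up to an
error bounded by a multiple of its own discounted path length. This estimate
comes directly from the assumptions, without a Lyapunov function for the plants,
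and it gives the explicit gain bound $\alpha_1<\lambda/C$ for any prescribed
bound on the consensus time constant.

\appendices

\section{Proof of Lemma~\ref{lem:plant}}
\label{app:plant}

Given $t\in[0,t_f)$, put $\tau:=\max\{0,t-T\}$ and
$\ell:=\int_\tau^t\norm{\dot u}$. Let $\hat x$ solve
$\dot{\hat x}=p(\hat x,u(\tau))$ with $\hat x(\tau)=x(\tau)$. On $[\tau,t]$ we
have $\norm{u-u(\tau)}\le\ell$, and hence
$\|\dot x-\dot{\hat x}\|\le L_p(\norm{x-\hat x}+\ell)$. Gronwall's inequality,
applied to $\norm{x-\hat x}+\ell$, gives $\norm{x(t)-\hat x(t)}\le e^{L_pT}\ell$.
By Assumption~\ref{ass:plant},
\begin{align*}
\norm{\tilde x(t)}
&\le\norm{\hat x(t)-h(u(\tau))}+\norm{x(t)-\hat x(t)}+\norm{h(u(\tau))-h(u(t))}\\
&\le\delta_1e^{-\delta_2(t-\tau)}\norm{\tilde x(\tau)}+K\ell .
\end{align*}
We argue by induction on $\lfloor t/T\rfloor$. If $t<T$, then $\tau=0$ and the
first term of the last line is at most $\delta_1\norm{\tilde x(0)}\le K\rho(\tau)$.
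If $t\ge T$, then $\tau=t-T$ and that term is at most
$\frac12\norm{\tilde x(\tau)}\le K\rho(\tau)$, by~\eqref{eq:constants} and the
induction hypothesis. In both cases, \eqref{eq:memory} and $e^{\lambda T}\le2$
yield
\[
\norm{\tilde x(t)}\le K(\rho(\tau)+\ell)\le2K\rho(t). \tag*{$\blacksquare$}
\]

\section{Proof of Lemma~\ref{lem:consensus}}
\label{app:consensus}

Suppose that a locally absolutely continuous curve $v$ in $\ker J$ satisfies
\[
\alpha_2\dot v=-Lv+b,\qquad \norm{v(0)}\le\rho(0),\qquad \norm{b}\le c\rho
\]
for a constant $c$. Then $b=\alpha_2\dot v+Lv$ also lies in $\ker J$. Use
variation of constants with~\eqref{eq:decay}, then the bound
$\rho(\tau)\le e^{\lambda(t-\tau)}\rho(t)$ from~\eqref{eq:memory}, together with
$\alpha_2\lambda\le\mu/2$:
\begin{align}
\norm{v(t)}
&\le e^{-\mu t/\alpha_2}\rho(0)
 +\frac{c}{\alpha_2}\int_0^te^{-\mu(t-\tau)/\alpha_2}\rho(\tau)\,d\tau\notag\\
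&\le\Big(1+\frac{c}{\mu-\alpha_2\lambda}\Big)\rho(t)
 \le\Big(1+\frac{2c}{\mu}\Big)\rho(t).\label{eq:filter}
\end{align}

We apply this to the two equations in~\eqref{eq:errors}. By
Lemma~\ref{lem:plant},
$\norm{\dot x}=\norm{p(x,u)-p(h(u),u)}\le2KL_p\rho$. Since $\pi^w$ and $\pi^z$
are $L_\pi$-Lipschitz, the curves $\pi^w(x)$ and $\pi^z(x)$ are locally
absolutely continuous, and the terms $\alpha_2\frac{d}{dt}\pi^w(x)$ and
$\alpha_2\frac{d}{dt}\pi^z(x)$ have norm at most $c_0\rho$, where
$c_0:=2\bar\alpha_2KL_pL_\pi$. Taking $v=\tilde w$ in~\eqref{eq:filter} gives
the first bound with $C_w:=1+2c_0/\mu$. It follows that
$\norm{Lq}\le\norm{L}L_2C_w\rho$. Taking $v=\tilde z$ now gives the second bound
with $C_z:=1+2(c_0+\norm{L}L_2C_w)/\mu$. \hfill$\blacksquare$

\section{Example for Remark~\ref{rem:regularity}}
\label{app:example}

This example plays no part in the proof. Take a single scalar agent with
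$\phi=0$, $f(x,\sigma)=x$, and $p(x,u)=h(u)-x$, where $h(u):=\int_0^uk(v)\,dv$
and
\[
k(v):=\begin{cases}
\sin^2(1/v)+\min\{v^2,1\}, & v>0,\\
\max\{v+\tfrac12,\,-1\}, & v\le0 .
\end{cases}
\]
Integration by parts gives $\int_0^u\cos(2/v)\,dv=O(u^2)$ as $u\downarrow0$, so
$h'=k$ everywhere, including at $0$. The function $\Fsh=h$ is Lipschitz and
radially unbounded, and its only stationary point is $-\frac12$.
Assumptions~\ref{ass:plant}--\ref{ass:graph} hold, and~\eqref{eq:u} reads
$\dot u=-\alpha_1k(u)$, which has a forward solution from every initial value.
The time needed to go from $u=1$ to $u=0$ is
\[
\frac1{\alpha_1}\int_0^1\frac{dv}{k(v)}
=\frac1{\alpha_1}\int_1^\infty\frac{d\theta}{1+\theta^2\sin^2\theta}=\infty,
\]
because the last integrand is at least $\frac12$ on
$[j\pi-\frac1{j\pi},\,j\pi]$ for each integer $j\ge1$. Thus $u(0)=1$ implies
$u(t)>0$ for all $t$, and~\eqref{eq:limit} fails for every choice of
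$\alpha_1,\alpha_2$.

\begin{thebibliography}{99}

\bibitem{CMN}
G.~Carnevale, N.~Mimmo, and G.~Notarstefano, ``Nonconvex distributed feedback
optimization for aggregative cooperative robotics,'' \emph{Automatica},
vol.~167, 2024. Numbering and comments refer to arXiv:2302.01892.

\bibitem{Menta}
S.~Menta, A.~Hauswirth, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Stability of
dynamic feedback optimization with applications to power systems,'' in
\emph{Proc. 56th Allerton Conf.}, 2018, pp.~136--143.

\bibitem{Hauswirth}
A.~Hauswirth, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Timescale separation in
autonomous optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~2,
pp.~611--624, 2021.

\bibitem{Cothren}
L.~Cothren, F.~Bullo, and E.~Dall'Anese, ``Online feedback optimization and
singular perturbation via contraction theory,'' arXiv:2310.07966.

\bibitem{Bianchi}
M.~Bianchi and F.~D\"orfler, ``A stability condition for online feedback
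optimization without timescale separation,'' arXiv:2412.10964.

\bibitem{Operator}
G.~Carnevale, N.~Bastianello, L.~Schenato, G.~Notarstefano, and R.~Carli,
``Timescale separation through the lens of operator theory,'' arXiv:2608.02443.

\bibitem{Belgioioso}
G.~Belgioioso, D.~Liao-McPherson, M.~Hudoba de Badyn, S.~Bolognani, R.~S. Smith,
J.~Lygeros, and F.~D\"orfler, ``Online feedback equilibrium seeking,''
arXiv:2210.12088.

\bibitem{Li}
X.~Li, L.~Xie, and Y.~Hong, ``Distributed aggregative optimization over
multi-agent networks,'' arXiv:2005.13436.

\bibitem{Pichierri}
L.~Pichierri, G.~Carnevale, L.~Sforni, and G.~Notarstefano, ``Multi-robot target
monitoring and encirclement via triggered distributed feedback optimization,''
arXiv:2409.20399.

\bibitem{IoannouSun}
P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.

\bibitem{JiangPraly}
Z.-P. Jiang and L.~Praly, ``Design of robust adaptive controllers for nonlinear
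systems with dynamic uncertainties,'' \emph{Automatica}, vol.~34, no.~7,
pp.~825--840, 1998.

\bibitem{Peuteman}
J.~Peuteman and D.~Aeyels, ``Exponential stability of slowly time-varying
nonlinear systems,'' \emph{Math. Control Signals Systems}, vol.~15,
pp.~202--228, 2002.

\bibitem{Mazenc}
F.~Mazenc and M.~Malisoff, ``Trajectory based approach for the stability
analysis of nonlinear systems with time delays,'' \emph{IEEE Trans. Autom.
Control}, vol.~60, no.~6, pp.~1716--1721, 2015.

\bibitem{Olfati}
R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks of agents
with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control},
vol.~49, no.~9, pp.~1520--1533, 2004.

\bibitem{Kia}
S.~S. Kia, B.~Van Scoy, J.~Cort\'es, R.~A. Freeman, K.~M. Lynch, and
S.~Mart\'inez, ``Tutorial on dynamic average consensus: The problem, its
applications, and the algorithms,'' \emph{IEEE Control Syst. Mag.}, vol.~39,
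no.~3, pp.~40--72, 2019.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
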